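# Machine discovery from facts with the fewest mind changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A machine for discovery must identify a correct theory if its hypothesis space contains one, and refute the space otherwise. Mukouchi and Arikawa proved that this is possible, from complete data, for length-bounded elementary formal systems (EFSs) with at most $n$ axioms. The best mind change bound known for this class is $\omega\cdot n$. We show that the class is refutably inferable with the bound $\omega\cdot(n-1)+1$, and that this bound is optimal over every alphabet with at least two symbols.

First we allow stratified negation and replace the number $n$ by a budget, under which the number of axioms may grow with their lengths. The resulting class is refutably inferable if and only if the budget is well-founded. Then we determine the least mind change bound for every effective budget. Our lower bound holds for unions of pattern languages, and so it proves that a bound of Ambainis, Jain and Sharma is optimal. Finally we show that an oracle which does not compute the halting problem is of no help, while every oracle which does reduces $\omega\cdot(n-1)+1$ to exactly $n$.

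## 1. Introduction

In Gold's identification in the limit [10], the facts are promised to come from a member of the hypothesis space. No such promise is available in scientific discovery. Mukouchi and Arikawa [19] therefore required the machine to refute the whole space when no member of it explains the facts. Their main theorem [19, Theorem 27] says that length-bounded EFSs with at most $n$ axioms can be inferred in this sense from complete data, even when the machine has to invent auxiliary predicates.

This leaves two questions. How often must a discovery machine abandon a theory before it finds a correct one or refutes the space? And must the number of axioms be bounded by a constant?

The first question can be made precise with the ordinal counters of Freivalds and Smith [7]. For identification without refutation, Jain and Sharma [12] obtained the bound $\omega\cdot n$ for length-bounded systems with at most $n$ axioms; see also [11] for consistent machines. For unions of at most $n+1$ pattern languages, Ambainis, Jain and Sharma [2] obtained the bound $\omega\cdot n$. To our knowledge, the optimality of both bounds has remained open. A purely topological argument cannot settle it because, as we shall see, finitely many mind changes suffice for a noncomputable learner.

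As for the second question, Moriyama and Sato [18] studied finite elasticity for general classes of EFSs in which no body atom is longer than the head. Sato [22] related finite elasticity and M-finite thickness to refutable inference. Lange, Grieser and Jantke [14] introduced EFSs with negation and studied their learnability. Refutable inference from data with errors was treated by Mukouchi and Sato [20].

In this paper we treat the two questions together. A *budget* specifies which multisets of head lengths an EFS may have. A well-founded budget has an ordinal rank $\rho$, and the budget "at most $n$ axioms" has rank $n$. For an effective budget and an alphabet with at least two symbols, we prove that the least mind change bound for refutable inference is
$$
\mu(\rho)=\begin{cases}\omega\cdot\eta+1&\text{if }\rho=\eta+1,\\ \omega\cdot\rho&\text{if }\rho\text{ is a limit ordinal.}\end{cases}
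$$
The upper bound holds for a framework that contains the length-bounded EFSs and allows stratified negation. The lower bound holds for EFSs whose axioms have empty bodies. It applies even to machines that never refute, use arbitrary hypotheses, and consult any oracle that does not compute the halting problem. This lower bound is the principal new argument of the paper.

Section 2 gives the definitions. Section 3 characterizes the refutably inferable budgets and constructs the optimal machine. Section 4 treats two related kinds of machines for comparison. Section 5 proves the lower bound for unions of pattern languages, and Section 6 assembles the main theorem.

## 2. Preliminaries

Let $\mathbb N=\{1,2,\dots\}$, and let $K\subseteq\mathbb N$ be the halting set. We write $\#S$ for the cardinality of a set or multiset $S$.

Fix a finite alphabet $\Sigma$ containing a symbol $a$. A *pattern* is a nonempty string of symbols of $\Sigma$ and variables. Substitutions replace variables by nonempty strings, unless we say otherwise. The set of ground instances of a pattern $\pi$ is denoted by $L(\pi)$.

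We assume an effective list of infinitely many predicate symbols of each positive arity. An *atom* is an expression $A=p(\pi_1,\dots,\pi_k)$, where $p$ has arity $k$ and the $\pi_i$ are patterns. Its length is $\|A\|=\sum_i|\pi_i|$, and $o(x,A)$ is the number of occurrences of a variable $x$ in it.

**Definition.** A *system* is a finite set of *axioms* $A\leftarrow B_1,\dots,B_m$, where $m\ge0$, the head $A$ is an atom, and each $B_i$ is an atom or a negated atom. Negation signs are ignored in $\|B_i\|$ and $o(x,B_i)$.

A system is *stratified* if its predicate symbols can be assigned to finitely many numbered strata so that, in each axiom, no body predicate is in a higher stratum than the head predicate and every negated one is in a lower stratum.

We consider three frameworks.

- $\mathcal{UC}$ consists of the systems of unit clauses, that is, of axioms with $m=0$.
- $\mathcal{LB}$ consists of the *length-bounded* EFSs [5]. They have no negation, and each axiom satisfies $\|A\|\ge\sum_i\|B_i\|$ and $o(x,A)\ge\sum_i o(x,B_i)$ for all $x$.
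- $\mathcal{WR}$ consists of the stratified *weakly reducing* systems. Each axiom satisfies $\|A\|\ge\|B_i\|$ and $o(x,A)\ge o(x,B_i)$ for all $i$ and $x$.

Thus $\mathcal{UC}\subseteq\mathcal{LB}\subseteq\mathcal{WR}$. Throughout, $\mathcal G$ denotes any one of the three.

The *model* of a stratified system is its standard model [4, 14]. It is built stratum by stratum as a least fixed point, with negated atoms evaluated in the strata already built. Without negation it is the least Herbrand model. The next lemma adapts an observation of Shinohara [23].

**Lemma 1.** *Let $\Gamma\in\mathcal{WR}$, and let $\Gamma_{\le l}$ be the set of its axioms with heads of length at most $l$. The models of $\Gamma$ and $\Gamma_{\le l}$ contain the same atoms of length at most $l$. These atoms can be computed from $\Gamma$ and $l$.*

**Proof.** For every atom $A$ and substitution $\theta$,
$$\|A\theta\|=\|A\|+\sum_x o(x,A)(|x\theta|-1).$$
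Hence a ground instance of an axiom whose instantiated head has length at most $l$ comes from $\Gamma_{\le l}$ and contains only atoms of length at most $l$. These instances form a finite stratified propositional program, which is computable and is the same for $\Gamma$ and $\Gamma_{\le l}$. By induction on the strata, its standard model is the set of atoms in question. $\square$

Fix a nonempty finite set $\Pi_0$ of predicate symbols, and let $U$ be the set of ground atoms with predicates in $\Pi_0$. A *concept* is any subset of $U$. The concept $L(\Gamma)$ *defined by* $\Gamma$ is the intersection of its model with $U$.

All our results hold for every $\Pi_0$, and no facts about other predicates are supplied. The inference is therefore *theoretical-term-free* in the sense of [19]. When $\Pi_0$ consists of one unary symbol, concepts are languages.

**Definition.** A *complete presentation* $\sigma$ of a concept $L$ is an infinite sequence of *facts* $(A,+)$ with $A\in L$ and $(A,-)$ with $A\in U\setminus L$, in which every atom of $U$ appears. Its initial segment of length $t\ge1$ is $\sigma[t]$. A system is *consistent* with a sequence of facts if its concept agrees with all of them.

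After reading each fact, an *inductive inference machine* (IIM) outputs a guess or remains silent. An *RIIM* may also refute the class and stop. The latest guess of $M$ on $\sigma[t]$, if there is one, is $\bar M(\sigma[t])$.

A machine *infers* $L$ if, on every complete presentation of $L$, it never refutes and its latest guess is eventually a fixed description of $L$. An RIIM *refutably infers* a class of systems if its guesses belong to the class, it infers every concept defined in the class, and it refutes on every complete presentation of any other concept.

A machine is *consistent* if each guess agrees with the facts read when it is produced. It is *responsive* if it is never silent.

**Definition** (Based on [7]). A *mind change* is the output of a guess different from the preceding guess. A *counter* for $M$ is an ordinal-valued function $c$ such that
$$c(\sigma[t+1])\le c(\sigma[t]),$$
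with strict inequality whenever $M$ makes a mind change at time $t+1$. The machine has *mind change bound* $\xi$ if it has a counter with values at most $\xi$.

In our upper bounds, the machine computes its counter in a recursive well-ordering, on the presentations of all concepts. In our lower bounds, the counter may be noncomputable and need only be defined on presentations of concepts in the class. The guesses may there be integers under any fixed interpretation as concepts.

**Definition.** A *profile* is a finite multiset of positive integers. The profile of a system is the multiset of the lengths of its heads. We write $s+l$ for the profile $s$ with one more entry $l$.

A *budget* is a recursive set $\mathcal B$ of profiles that contains a nonempty profile and is closed under deleting an entry and under increasing an entry. The class of systems in $\mathcal G$ with profiles in $\mathcal B$ is denoted by $\mathcal G[\mathcal B]$.

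A budget is *well-founded* if there is no infinite sequence $l_1,l_2,\dots$ all of whose finite initial parts, taken as multisets, belong to it. In this case the *rank* of $s\in\mathcal B$ is
$$\operatorname{rk}(s)=\sup\{\operatorname{rk}(s+l)+1\mid s+l\in\mathcal B\}.$$
The rank $\operatorname{rk}(\Gamma)$ of a system is that of its profile. The rank of the budget is $\rho=\operatorname{rk}(\emptyset)\ge1$. A well-founded budget is *effective* if $\operatorname{rk}$ is computable with respect to some recursive well-ordering of type $\rho+1$.

Budgets are multiset versions of the hereditary spreading families of Banach space theory, such as the Schreier families (cf. [1]).

**Lemma 2.** *Let $\mathcal B$ be well-founded, and let $s\in\mathcal B$.*

(a) *Deleting an entry of $s$ strictly increases its rank.*

(b) *If $\gamma<\operatorname{rk}(s)$, then $s+l\in\mathcal B$ and $\operatorname{rk}(s+l)\ge\gamma$ for all sufficiently large $l$.*

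**Proof.** Part (a), and the existence of one suitable $l$ in (b), follow from the definition. Induction on the rank shows that increasing entries never lowers the rank. Hence every larger $l$ is also suitable. $\square$

**Example 1.** (i) For $n\ge1$, let $\mathcal B_n=\{s\mid\#s\le n\}$. Then $\operatorname{rk}(s)=n-\#s$. We write $\mathcal G^{\le n}$ for $\mathcal G[\mathcal B_n]$.

(ii) Let $f:\mathbb N\to\mathbb N$ be recursive, nondecreasing and unbounded. Let $\mathcal B_f$ consist of $\emptyset$ and the nonempty profiles with $\#s\le f(\min s)$. A nonempty member has rank $f(\min s)-\#s$. Thus $\mathcal B_f$ is effective and has rank $\omega$.

(iii) Every recursive ordinal $\rho\ge1$ is the rank of an effective budget. Let $\nu(\gamma)\in\mathbb N$ represent $\gamma$ in a recursive well-ordering of type $\rho+1$. Admit a profile $s$ with entries $l_1\le\dots\le l_m$ if there are ordinals $\rho>\gamma_1>\dots>\gamma_m$ with $\nu(\gamma_j)\le l_j$ for all $j$. This defines a budget.

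Let $r(s)$ be the greatest possible $\gamma_m$, and let $r(\emptyset)=\rho$. The function $r$ is computable. The $m$ smallest entries of $s+l$ are termwise at most those of $s$, so $r(s+l)<r(s)$ whenever $s+l$ is admitted. If $\gamma<r(s)$, then $r(s+l)\ge\gamma$ for large $l$. Hence $r$ is the rank function.

## 3. Characterizations

We first remove inessential differences between systems, as in [19, Section 6].

**Definition.** A system $\Gamma$ is *normal* if it satisfies the following conditions.

1. Every predicate symbol in a body occurs in some head, and no body repeats a literal.
2. An axiom with head $A$ uses only variables among $x_1,\dots,x_{\|A\|}$.
3. Every predicate symbol of $\Gamma$ outside $\Pi_0$ is among the first $\#\Gamma$ symbols of its arity outside $\Pi_0$.

**Lemma 3.** (a) *For every $\Gamma\in\mathcal G$ there is a normal $\Gamma'\in\mathcal G$ with $L(\Gamma')=L(\Gamma)$ whose profile is contained in that of $\Gamma$.*

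(b) *If $\mathcal B$ is well-founded, then the normal systems in $\mathcal G[\mathcal B]$ with heads of length at most $l$ form a finite set, which can be computed from $l$.*

**Proof.** (a) Suppose a predicate symbol occurs in a body but in no head. None of its atoms is in the model. We may therefore delete the axioms in which it occurs unnegated, and delete its negated atoms from the other axioms. Repeat this as long as possible. Then remove repeated literals, rename the variables, and rename the predicate symbols outside $\Pi_0$. Each step preserves the concept and membership in $\mathcal G$, and can change the profile only by deleting entries.

(b) By well-foundedness, we can find an $m$ such that the profile consisting of $m$ copies of $l$ is not in $\mathcal B$. By the closure properties of $\mathcal B$, each system in question has fewer than $m$ axioms. All its atoms have length, and hence arity, at most $l$. Normality now leaves an explicitly bounded finite set of possibilities. Both normality and membership in $\mathcal G[\mathcal B]$ are decidable. $\square$

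**Definition.** Let $\mathcal B$ be well-founded, and let $\psi$ be a nonempty finite sequence of facts. Let $\operatorname{Cons}(\psi)$ be the set of normal systems in $\mathcal G[\mathcal B]$ consistent with $\psi$. The greatest rank of a member of this set is the *level* $\operatorname{lev}(\psi)$. The members of that rank form the set $\operatorname{Cand}(\psi)$ of *candidates*.

**Lemma 4.** *Let $\mathcal B$ be well-founded.*

(a) *The set $\operatorname{Cons}(\psi)$ is nonempty if and only if some system in $\mathcal G[\mathcal B]$ is consistent with $\psi$, and this is decidable. When it is nonempty, the level exists and $\operatorname{Cand}(\psi)$ is finite. Both are computable if $\mathcal B$ is effective.*

(b) *Along a presentation, the level never increases. While the level stays the same, no new candidate appears.*

(c) *If $\sigma$ presents $L$ and $\operatorname{Cons}(\sigma[t])\ne\emptyset$ for all $t$, then $\operatorname{Cand}(\sigma[t])$ is eventually a fixed nonempty set, all of whose members define $L$.*

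**Proof.** (a) Let $l$ be the greatest length of an atom in $\psi$, and let $\Gamma\in\mathcal G[\mathcal B]$ be consistent with $\psi$. Apply Lemma 3(a) to $\Gamma_{\le l}$. By Lemma 1 we obtain a system $\Gamma'\in\operatorname{Cons}(\psi)$ with heads of length at most $l$. By Lemma 2(a), $\operatorname{rk}(\Gamma')\ge\operatorname{rk}(\Gamma)$, and the inequality is strict if $\Gamma$ has a head longer than $l$. Hence the greatest rank is attained, and is attained only within the finite set of Lemma 3(b). All assertions follow by inspecting that set.

(b) This holds because $\operatorname{Cons}(\sigma[t+1])\subseteq\operatorname{Cons}(\sigma[t])$.

(c) By (b), first the level and then the finite set of candidates become constant. A candidate that remains forever agrees with every fact of $\sigma$. $\square$

We can now say which budgets give refutable hypothesis spaces. For systems without negation, the "if" part is closely related to the criteria of [18, 22].

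**Theorem 5.** *For a budget $\mathcal B$, the class $\mathcal G[\mathcal B]$ is refutably inferable from complete data if and only if $\mathcal B$ is well-founded.*

**Proof.** (I) The "if" part. On input $\psi$, refute if $\operatorname{Cons}(\psi)=\emptyset$. Otherwise output the first system consistent with $\psi$ in a fixed effective enumeration of the class. If the presented concept is defined in the class, this machine converges to its first definition. If it is not, the machine refutes by Lemma 4(c).

(II) The "only if" part. Let $l_1,l_2,\dots$ witness that $\mathcal B$ is not well-founded. Choose distinct atoms $A_j\in U$ with $\|A_j\|\ge l_j$. Every finite set of these atoms is defined in $\mathcal{UC}[\mathcal B]$. Since $\mathcal G[\mathcal B]$ is countable, some $L\subseteq\{A_1,A_2,\dots\}$ is not defined in it.

An RIIM for the class must refute on some initial segment of a presentation of $L$. But that segment also begins a presentation of the finite set of its positive atoms, on which the machine must not refute. $\square$

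To save mind changes, a machine can wait until all its candidates define the same concept. Waiting of this kind is used for pattern languages in [2], following Lange and Zeugmann. It requires an equivalence test, which is available for a single axiom by an argument of Angluin [3].

**Lemma 6.** *It is decidable whether two normal systems in $\mathcal{WR}$ with one axiom each define the same concept.*

**Proof.** If the body of the axiom is nonempty, normality and stratification imply that it contains the head predicate unnegated. The model is then empty. The concept is also empty if the head predicate is outside $\Pi_0$. In the remaining case, the concept is the nonempty set of ground instances of the head.

If $\#\Sigma\ge2$, this set determines the head up to renaming of variables. Indeed, its shortest members arise by substituting single symbols. They reveal the predicate, the lengths of the arguments, the constant positions with their symbols, and which of the other positions carry the same variable.

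If $\#\Sigma=1$, the tuples of argument lengths form a linear set. Equality of linear sets is decidable in Presburger arithmetic. $\square$

Fix an effective ordering of all systems. For a set $W$ of levels, consider the procedure in Fig. 1.

```
Procedure RIIM M_W;
begin
  repeat
    read the next fact, and let ψ be the sequence read so far;
    if Cons(ψ) is empty then refute the class and stop;
    compute lev(ψ) and Cand(ψ);
    if lev(ψ) is not in W then
      output the first candidate
    else if all candidates define the same concept then
      output the first candidate;
  forever;
end.
```

*Fig. 1. An RIIM that waits at the levels in $W$.*

**Lemma 7.** *Let $\mathcal B$ be an effective budget of rank $\rho$, and assume that the tests in Fig. 1 can be carried out. Then $M_W$ is consistent and refutably infers $\mathcal G[\mathcal B]$. If two successive guesses differ, then either the level has decreased between them, or the level is the same, lies outside $W\cup\{\rho\}$, and the number of candidates has decreased.*

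**Proof.** The first assertion follows from Lemma 4(a) and (c).

Suppose that two successive guesses differ and are made at the same level. By Lemma 4(b), some but not all of the earlier candidates have been contradicted. Hence their number has decreased, and they did not all define the same concept. Since the earlier guess was nevertheless made, the level is not in $W$. Nor is it $\rho$, because only the empty system has rank $\rho$. $\square$

The ordinal $\mu(\rho)$ of the introduction satisfies
$$\mu(\rho)=\sup_{\gamma<\rho}(\omega\cdot\gamma+1).$$

**Theorem 8.** *For an effective budget $\mathcal B$ of rank $\rho$, the class $\mathcal G[\mathcal B]$ is refutably inferable from complete data by a consistent RIIM with mind change bound $\mu(\rho)$.*

**Proof.** If $\rho$ is a limit ordinal, put $W=\emptyset$. If $\rho=\eta+1$, put $W=\{\eta\}$. In the latter case, a system of rank $\eta$ has exactly one axiom by Lemma 2(a). Thus $M_W$ is effective in both cases, by Lemmas 4 and 6.

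Start the counter at $\mu(\rho)$. Whenever a guess is made on $\psi$ at level $\gamma$, set the counter to
$$
\begin{cases}
\mu(\rho)&\text{if }\gamma=\rho,\\
\omega\cdot\gamma&\text{if }\gamma\in W,\\
\omega\cdot\gamma+\#\operatorname{Cand}(\psi)&\text{otherwise.}
\end{cases}
$$
Every value at a lower level is smaller than every value at a higher level. By Lemma 4(b) the counter never increases, and by Lemma 7 it decreases at every mind change. $\square$

For $\rho\ge2$ this counter is always positive. The same bound then holds even if the refutation is counted as a further mind change.

## 4. Comparisons with other identifications

We next consider consistent responsive machines, and machines with an oracle for $K$. The lower bounds for these use standard combinatorial methods. They show that the bound of Theorem 8 can be optimal only for a reason involving computability.

From now on, fix $p\in\Pi_0$ and identify a pattern or string $\pi$ with the atom $p(\pi,a,\dots,a)$. A finite set $P$ of patterns is then a system in $\mathcal{UC}$, and $L(P)=\bigcup_{\pi\in P}L(\pi)$.

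List the primes in increasing order as $q(k,j)$, where $k\ge1$ and $0\le j\le k$, and the pairs are ordered lexicographically. For $S\subseteq\{1,\dots,k\}$ and $1\le i\le k$, put
$$m(k,S)=\prod_{j\in\{0,\dots,k\}\setminus S}q(k,j),\qquad e(k,i)=m(k,\{i\}).$$
The numbers $m(k,S)$ are pairwise distinct, $m(k,S)\ge k$, and
$$m(k,S)\text{ divides }e(k',i)\iff k=k'\text{ and }i\in S.\tag{4.1}$$

For finite rank, the upper bound below corresponds to those of [11, 12]. The lower bound iterates the shattering argument of Littlestone [15].

**Theorem 9.** *Let $\mathcal B$ be an effective budget of rank $\rho$. A consistent and responsive RIIM refutably infers $\mathcal G[\mathcal B]$ with mind change bound $\omega\cdot\rho$. No consistent and responsive machine, with any oracle, infers all concepts of $\mathcal{UC}[\mathcal B]$ with a smaller bound.*

**Proof.** (I) Use $M_\emptyset$. Its counter is $\omega\cdot\rho$ at level $\rho$, and $\omega\cdot\gamma+\#\operatorname{Cand}(\psi)$ at a level $\gamma<\rho$. Lemma 7 applies.

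(II) Let $c$ be a counter for a machine as in the second assertion. Consider the sets $P\in\mathcal{UC}[\mathcal B]$ consisting of patterns of the form $x^{m(k,S)}$. We prove by induction on $\operatorname{rk}(P)$ that $c(\psi)\ge\omega\cdot\operatorname{rk}(P)$ for every nonempty $\psi$ consistent with $P$.

Let $\gamma<\operatorname{rk}(P)$. Take $k$ greater than all first indices used in $P$ and all lengths of atoms in $\psi$. By Lemma 2(b), for large $k$ each set $P_S=P\cup\{x^{m(k,S)}\}$ is in the class and has rank at least $\gamma$. Each $P_S$ is consistent with $\psi$. By (4.1), $a^{e(k,i)}\in L(P_S)$ if and only if $i\in S$.

Extend $\psi$ by facts about $a^{e(k,1)},\dots,a^{e(k,k)}$, choosing each sign to contradict the current guess. The sequence stays consistent with some $P_S$, so the machine makes $k$ mind changes. The induction hypothesis gives $c(\psi)\ge\omega\cdot\gamma+k$. Taking the supremum over $k$ and $\gamma$ completes the induction. Now take $P=\emptyset$. $\square$

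The next theorem is an instance of the relation between mind changes and Cantor–Bendixson rank studied by Luo and Schulte [16].

**Theorem 10.** *Let $\mathcal B$ be an effective budget of rank $\rho$. A consistent RIIM with oracle $K$ refutably infers $\mathcal G[\mathcal B]$ with mind change bound $\rho$. No machine, with any oracle, infers all concepts of $\mathcal{UC}[\mathcal B]$ with a smaller bound.*

**Proof.** (I) By Lemma 1, the oracle $K$ decides whether two systems define the same concept. Use $M_W$ with $W$ containing every level. By Lemmas 4(b) and 7, the level is a counter.

(II) Let $c$ be a counter for a machine inferring these concepts. We prove by induction that $c(\psi)\ge\operatorname{rk}(P)$ whenever $P\in\mathcal{UC}[\mathcal B]$ is a set of ground strings consistent with $\psi$.

Extend $\psi$ along a presentation of $L(P)$ until the latest guess is correct. For $\gamma<\operatorname{rk}(P)$, choose a string $w\notin P$, not yet presented, so long that $P\cup\{w\}$ is in the class and has rank at least $\gamma$. Continue with a presentation of $L(P)\cup\{w\}$. A mind change must occur, and afterwards the counter is at least $\gamma$ by induction. Thus $c(\psi)>\gamma$, which completes the induction. Again take $P=\emptyset$. $\square$

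## 5. Unions of pattern languages

In this section, $\Sigma$ contains two distinct symbols $a$ and $b$.

Inclusion of pattern languages is undecidable [13], even over fixed alphabets [6, 8]; see also [21]. From [6, 8, 13] we borrow the idea of one pattern that covers all incorrect encodings of computations. Undecidability alone is not enough for our purpose. We need arbitrarily many halting questions whose witnesses can be added to a union independently, by the choice of a single further pattern. We therefore give the construction in full.

**Definition.** A string *avoids* a set $\Delta$ of patterns if none of its substrings belongs to $L(\delta)$ for any $\delta\in\Delta$. Substrings are always contiguous.

**Lemma 11.** *Let $\Delta$ be a finite set of patterns containing $bbb$, and let $l\ge1$. There are strings $u,v$ and a pattern $\beta$ with $|\beta|\ge l$ such that, for every $w\in\Sigma^+$,*
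$$uwv\notin L(\beta)\iff w\text{ avoids }\Delta.$$

**Proof.** Write $\Delta=\{\delta_1,\dots,\delta_m\}$, with variables renamed so that no two of these patterns share a variable. Choose $d_j\in L(\delta_j)$, and put $d=ad_1\cdots d_ma$. Take $n\ge\max\{l,|d|\}$, and abbreviate $b^n$ by $\diamond$ and $b^{n+1}$ by $\star$.

With fresh variables $y,z,y_j,z_j$, put $\tau_j=y_j\delta_jz_j$ and
$$\beta=y\diamond\tau_1\diamond\cdots\diamond\tau_m\diamond z\ \star\ y\diamond z.$$
Define $u$ and $v$ by
$$uwv=(d\,\diamond)^m\,awa\,(\diamond\,d)^m\ \star\ d\,(\diamond\,d)^m.\tag{5.1}$$

(I) Suppose that $w$ has a substring in $L(\delta_j)$. Then $awa\in L(\tau_j)$. Also $d\in L(\tau_i)$ for every $i$. Map $\tau_j$ to $awa$, every other $\tau_i$ to $d$, the variable $y$ to $d(\diamond\,d)^{m-j}$, and $z$ to $d(\diamond\,d)^{j-1}$. This maps $\beta$ to $uwv$.

(II) Suppose that $w$ avoids $\Delta$ and $uwv=\beta\theta$. The strings $d$ and $awa$ begin and end with $a$, and neither contains $b^n$. Hence $\star$ occurs exactly once in (5.1). The parts to its left and right are therefore the images of the corresponding parts of $\beta$. Within these two parts, the only occurrences of $\diamond$ are those displayed in (5.1), namely $2m$ on the left and $m$ on the right.

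The right part shows that $y\theta$ and $z\theta$ together contain $m-1$ occurrences of $\diamond$. With the $m+1$ occurrences displayed in the left part of $\beta$, these account for all $2m$ on the left. Thus the displayed ones are consecutive. Let them be the $i$th to the $(i+m)$th, where $1\le i\le m$.

The string $awa$ lies between the $m$th and the $(m+1)$st occurrence. Hence $awa=\tau_j\theta$ for $j=m+1-i$. Since $y_j\theta$ and $z_j\theta$ are nonempty, $\delta_j\theta$ is a substring of $w$, a contradiction. $\square$

We use two classical results. Every recursively enumerable set of positive integers is accepted by a deterministic register machine with increment and test-and-decrement instructions [17]. Every Presburger-definable set of vectors of nonnegative integers is a finite union of *linear sets*
$$\{\mathbf d_0+\lambda_1\mathbf d_1+\dots+\lambda_g\mathbf d_g\mid\lambda_1,\dots,\lambda_g\ge0\},\tag{5.2}$$
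where the $\mathbf d_j$ are vectors of nonnegative integers and the $\lambda_j$ range over integers [9].

**Lemma 12.** *Let $E\subseteq\mathbb N$ be recursively enumerable. There are a three-variable pattern $\varphi(x,y,z)$ and a finite set $\Delta$ of patterns containing $bbb$ with the following properties.*

(a) *For $X\in\Sigma^+$, there are $Y,Z\in\Sigma^+$ such that $\varphi(X,Y,Z)$ avoids $\Delta$ if and only if $X=a^e$ for some $e\in E$.*

(b) *A string of the form $\varphi(a^e,Y,Z)$ determines $e$.*

**Proof.** Take a machine with $r\ge1$ registers which, started in state $1$ with contents $(e,0,\dots,0)$, reaches state $2$ exactly when $e\in E$. We may assume that it clears its registers before entering state $2$, that a configuration in state $2$ is its own successor, and that every configuration has a successor.

Code the configuration with state $s$ and contents $(v_1,\dots,v_r)$ by
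$$(2s-1,\ 2v_1+2,\ \dots,\ 2v_r+2).$$
Only its first term is odd. Let $R\subseteq\mathbb N^{2r+2}$ consist of the tuples whose first half codes a configuration and whose second half does not code its successor.

The set $R$ is Presburger-definable. Write it as a finite union of linear sets (5.2) with $\mathbf d_1,\dots,\mathbf d_g$ nonzero. All coordinates of each $\mathbf d_0$ are positive. Let $h\ge1$ be an upper bound on the numbers $g$.

Call a finite sequence of positive integers *correct* if no $2r+2$ consecutive terms form a tuple in $R$.

**Claim A.** *A number $e$ belongs to $E$ if and only if there is a correct sequence of the form*
$$1,\ 2e+2,\ \underbrace{2,\dots,2}_{r-1},\ \ \text{one or more terms},\ \ 3,\ \underbrace{2,\dots,2}_{r}.\tag{5.3}$$

**Proof of the claim.** If $e\in E$, concatenate the codes of the accepting computation and repeat the last code once. A tuple in $R$ begins with an odd term, so it could only begin at the start of a code. Hence the sequence is correct.

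Conversely, cut a correct sequence (5.3) from the left into blocks of $r+1$ terms, leaving at most $r$ terms over. By induction, the complete blocks code the successive configurations on input $e$. The displayed term $3$ is followed by $r$ terms, so it lies in a complete block. Being odd, it codes a state, namely state $2$. $\square$

Now put
$$H(x,y)=ab\,xxaa\,(baa)^{r-1}\,b\,y\,b\,aaa\,(baa)^r,$$
$$\varphi(x,y,z)=b\,H(x,y)\,ba\ bb\,(xz)^h\,bb.$$
We forbid the following schemes, in which variables may also be replaced by the empty string.

- (F1) The string $bbb$, and each symbol of $\Sigma\setminus\{a,b\}$.
- (F2) $bb\,y_1\,b\,y_2\,bb$.
- (F3) $y_1\,y_2\,bb\,y_1^h\,bb$.
- (F4) For each linear set (5.2) in the representation of $R$, the scheme
$$b\pi_1b\pi_2\cdots b\pi_{2r+2}b\ y_1\ bb\ x_1\cdots x_g\,y_2\ bb,$$
where $\pi_i=a^{d_{0,i}}x_1^{d_{1,i}}\cdots x_g^{d_{g,i}}$ and $d_{j,i}$ is the $i$th coordinate of $\mathbf d_j$.

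Let $\Delta$ consist of all patterns obtained from a scheme by erasing all occurrences of some, possibly none, of its variables. A string avoids $\Delta$ exactly when it contains no instance of a scheme.

Let $w=\varphi(X,Y,Z)$. Write $w=w_1\,bb\,w_2\,bb$, where $w_1=bH(X,Y)ba$ and $w_2=(XZ)^h$. Call $w$ *well-formed* if $w_1\in\{a,b\}^+$ does not contain $bb$ and $w_2\in a^+$.

**Claim B.** *The string $w$ contains no instance of* (F1) *or* (F2) *if and only if it is well-formed. In that case, $bb$ occurs only at the two displayed places.*

**Proof of the claim.** Symbols other than $a,b$ are instances of (F1). If $w_2$ contains $b$, then $bbw_2bb$ is an instance of (F2). If $w_1$ contains $bb$, then the suffix of $w$ starting there is an instance of (F2).

Conversely, let $w$ be well-formed. Since $w_1$ ends with $a$ and $w_2\in a^+$, the two displayed occurrences of $bb$ are the only ones. They are separated by a nonempty string without $b$. Thus no instance of (F1) or (F2) occurs. $\square$

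Suppose that $w$ is well-formed. Then $X=a^e$ and $XZ=a^n$ for some $n>e\ge1$, and
$$w_1=ba^{n_1}ba^{n_2}\cdots ba^{n_t}ba$$
for a sequence $n_1,\dots,n_t$ of the form (5.3). Conversely, every such sequence and every $n>e$ arise from suitable $Y$ and $Z$.

In any instance of (F3) or (F4) within $w$, the two displayed copies of $bb$ must coincide with those of $w$. Hence an instance of (F3) occurs exactly when $a^n$ is a substring of $w_1$. That is, there is no such instance exactly when $n_i<n$ for all $i$. Assume that this is so.

In an instance of (F4), the images of $x_1,\dots,x_g$ are substrings of $w_2$, and hence powers of $a$. The image of $b\pi_1\cdots b\pi_{2r+2}b$ lies in $w_1$, so it exhibits $2r+2$ consecutive terms that form a tuple in $R$.

Conversely, suppose that $2r+2$ consecutive terms form the tuple $\mathbf d_0+\sum_j\lambda_j\mathbf d_j$. Since $\mathbf d_j\ne\mathbf 0$, each $\lambda_j$ is less than $n$. Thus $\sum_j\lambda_j\le hn=|w_2|$, and mapping $x_j$ to $a^{\lambda_j}$ gives an instance of (F4) in $w$.

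Consequently, $w$ avoids $\Delta$ if and only if it is well-formed, its sequence is correct, and all terms of the sequence are less than $n$. Since $Z$ can be arbitrarily long, (a) follows from Claim A. For (b), the second maximal run of $a$'s in $\varphi(a^e,Y,Z)$ has length $2e+2$. $\square$

**Proposition 13.** *Let $E\subseteq\mathbb N$ be recursively enumerable, and let $l\ge1$. There are a pattern $\beta$ with $|\beta|\ge l$, a computable sequence of patterns $\alpha_m$ with $|\alpha_m|\ge m$, and pairwise disjoint, uniformly recursive sets $V_e\subseteq\Sigma^+\setminus L(\beta)$, such that for all $m,e\ge1$,*
$$V_e\ne\emptyset\iff e\in E,\qquad L(\alpha_m)\setminus L(\beta)=\bigcup_{j\ge1}V_{mj}.$$

**Proof.** Take $\varphi$ and $\Delta$ from Lemma 12, and then $u,v,\beta$ from Lemma 11. Put
$$\alpha_m=u\,\varphi(x^m,y,z)\,v,\qquad V_e=L\bigl(u\,\varphi(a^e,y,z)\,v\bigr)\setminus L(\beta).$$
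The sets $V_e$ are uniformly recursive, and they are disjoint by Lemma 12(b). By Lemmas 11 and 12(a), $V_e\neq\emptyset$ exactly when $e\in E$.

If $u\varphi(X^m,Y,Z)v\notin L(\beta)$, the same lemmas show that $X=a^j$ for some $j$. The string then belongs to $V_{mj}$. The reverse inclusion follows by substituting $a^j$ for $x$. $\square$

We apply the proposition to
$$E=\{e(k,i)\mid 1\le i\le k,\ i\in K\},$$
and write $\alpha_{k,S}$ for $\alpha_{m(k,S)}$. By (4.1),
$$L(\alpha_{k,S})\setminus L(\beta)=\bigcup_{i\in S}V_{e(k,i)},\qquad V_{e(k,i)}\ne\emptyset\iff i\in K.\tag{5.4}$$

**Definition.** Given a well-founded budget $\mathcal B$, a *$\beta$-set* is a member of $\mathcal{UC}[\mathcal B]$ consisting of $\beta$ and zero or more patterns $\alpha_{k,S}$.

The next lemma shows that each pattern added to $\beta$ can force any finite number of mind changes. The reason is that a machine which does not compute $K$ cannot wait long enough to see which of the sets $V_{e(k,i)}$ are nonempty.

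**Lemma 14.** *Let $O$ be an oracle with $K\not\le_T O$. Let $M$ be a machine with oracle $O$ that infers $L(P)$ for every $\beta$-set $P$, and let $c$ be a counter for it. Let $\sigma_P$ present $L(P)$ in the order of a fixed effective enumeration of $U$. Then*
$$c(\sigma_P[t])\ge\omega\cdot\operatorname{rk}(P)$$
*for every $\beta$-set $P$ and every $t\ge1$.*

**Proof.** We use induction on $\operatorname{rk}(P)$. Since the counter never increases, we may enlarge $t$ and assume that $M$ has made a guess on $\sigma_P[t]$. It suffices to prove
$$c(\sigma_P[t])\ge\omega\cdot\gamma+n$$
for all $\gamma<\operatorname{rk}(P)$ and $n\ge1$.

Choose $k_0$ greater than all first indices of the patterns $\alpha_{k,S}$ in $P$ and all lengths of atoms in $\sigma_P[t]$. By Lemma 2, we can also arrange that, for all $k\ge k_0$ and $S\subseteq\{1,\dots,k\}$, the set $P_{k,S}=P\cup\{\alpha_{k,S}\}$ is a $\beta$-set with
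$$\gamma\le\operatorname{rk}(P_{k,S})<\operatorname{rk}(P).$$
Write $\sigma_{k,S}$ for $\sigma_{P_{k,S}}$. Each of these presentations begins with $\sigma_P[t]$.

By (5.4), $L(P_{k,S})$ is the disjoint union of $L(P)$ and the sets $V_{e(k,i)}$ with $i\in S$. For $1\le i\le k$, let $\operatorname{pos}(k,i)$ be the first position of an element of $V_{e(k,i)}$ in the enumeration of $U$, or $\infty$ if there is none. We have the following properties.

1. The value $\operatorname{pos}(k,i)$ is finite exactly when $i\in K$.
2. The relation $\operatorname{pos}(k,i)\le s$ is decidable.
3. If $i\in K$, then $\sigma_{k,S}$ and $\sigma_{k,S\triangle\{i\}}$ first differ at position $\operatorname{pos}(k,i)$. Here $\triangle$ denotes symmetric difference.

For each $k\ge k_0$, define times $t^k_0<t^k_1<\cdots$ as follows. Put $t^k_0=t$. Given $t^k_j$, consider every pair $S,S'$ with $\sigma_{k,S}[t^k_j]\ne\sigma_{k,S'}[t^k_j]$, and find the least $s\ge t^k_j$ such that
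$$\bar M(\sigma_{k,S}[s])\ne\bar M(\sigma_{k,S'}[s]).$$
Such an $s$ exists, since $M$ converges to correct guesses for two different concepts. Let $t^k_{j+1}$ be the least integer greater than $t^k_j$ and all these numbers $s$. The function $(k,j)\mapsto t^k_j$ is recursive in $O$.

Call $j$ *active for $k$* if
$$t^k_j<\operatorname{pos}(k,i)\le t^k_{j+1}$$
for some $i\le k$. This relation is decidable with oracle $O$. Let $\operatorname{act}(k)\le k$ be the number of indices active for $k$.

**Claim.** *The function $\operatorname{act}$ is unbounded.*

**Proof of the claim.** We use the familiar limit superior argument of recursion theory. Suppose that $\operatorname{act}$ is bounded. Let $d$ be the greatest value it takes infinitely often, and choose $k_1\ge k_0$ such that $\operatorname{act}(k)\le d$ for all $k\ge k_1$.

Given $i$, use $O$ to search for a pair $(k,j)$ such that $k\ge\max\{k_1,i\}$ and $d$ of the indices less than $j$ are active for $k$. The search succeeds by the choice of $d$. For the pair found, no index $j'\ge j$ is active for $k$. Hence
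$$i\in K\iff\operatorname{pos}(k,i)\le t^k_j.$$
This gives $K\le_T O$, a contradiction. $\square$

Choose $k$ with $\operatorname{act}(k)\ge2n$, and omit the superscript $k$ from the times. There are active indices $j_1<\dots<j_n$ with $j_{\nu+1}\ge j_\nu+2$. Let $i_\nu$ witness that $j_\nu$ is active.

Starting from $S_0=\emptyset$, we construct sets $S_1,\dots,S_n$ such that $M$ makes at least $\nu$ mind changes on $\sigma_{k,S_\nu}$ at times in the interval $(t,t_{j_\nu+2}]$.

Given $S_{\nu-1}$, compare the presentations for $S_{\nu-1}$ and $S_{\nu-1}\triangle\{i_\nu\}$. By property 3, they agree up to time $t_{j_\nu}$. On both, therefore, $M$ has by then made the $\nu-1$ mind changes already obtained and has the same latest guess.

The two presentations differ by time $t_{j_\nu+1}$. By the definition of $t_{j_\nu+2}$, the latest guesses on them differ at some time between $t_{j_\nu+1}$ and $t_{j_\nu+2}$. Hence on at least one of them, $M$ makes a mind change in $(t_{j_\nu},t_{j_\nu+2}]$. Let $S_\nu$ be the corresponding set.

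The induction hypothesis for $P_{k,S_n}$ now gives
$$c(\sigma_P[t])\ \ge\ c(\sigma_{k,S_n}[t_{j_n+2}])+n\ \ge\ \omega\cdot\gamma+n.\qquad\square$$

**Theorem 15.** *Let $\#\Sigma\ge2$, let $\mathcal B$ be a well-founded budget of rank $\rho$, and let $K\not\le_T O$. No machine with oracle $O$ infers all concepts of $\mathcal{UC}[\mathcal B]$ with a mind change bound smaller than $\mu(\rho)$.*

**Proof.** Let $M$ infer these concepts with counter $c$, and let $\gamma<\rho$. Present the empty concept in the fixed order until the latest guess is correct. Call this sequence $\psi$.

By Proposition 13 and Lemma 2(b), we can choose $\beta$ longer than every atom in $\psi$, and so long that $\{\beta\}$ belongs to the class and has rank at least $\gamma$. Then $\sigma_{\{\beta\}}$ begins with $\psi$. Since $L(\beta)\ne\emptyset$, the machine makes a mind change on it at some later time $t$. By Lemma 14,
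$$c(\psi)>c(\sigma_{\{\beta\}}[t])\ge\omega\cdot\gamma.$$
Thus $c(\psi)\ge\omega\cdot\gamma+1$ for every $\gamma<\rho$. $\square$

**Corollary 16.** *Let $\#\Sigma\ge2$ and $n\ge1$. The nonempty unions of at most $n+1$ pattern languages cannot be inferred from complete data with a mind change bound smaller than $\omega\cdot n$. Hence the bound of* [2] *is optimal.*

**Proof.** Let $\Pi_0$ consist of one unary symbol, and use the budget $\mathcal B_{n+1}$. Every $\beta$-set defines one of these unions, and $\operatorname{rk}(\{\beta\})=n$. Apply Lemma 14 with $O=\emptyset$. $\square$

## 6. EFS definable classes

We can now state the main theorem.

**Theorem 17.** *Let $\mathcal G$ be $\mathcal{UC}$, $\mathcal{LB}$ or $\mathcal{WR}$, and let $\mathcal B$ be a budget. The class $\mathcal G[\mathcal B]$ is theoretical-term-freely and refutably inferable from complete data if and only if $\mathcal B$ is well-founded.*

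*Suppose further that $\mathcal B$ is effective of rank $\rho$ and $\#\Sigma\ge2$. For every nonempty finite $\Pi_0$, the least mind change bound for refutable inference of $\mathcal G[\mathcal B]$ is*

(a) *$\mu(\rho)$ for machines without an oracle, and also for machines with any given oracle $O$ such that $K\not\le_T O$;*

(b) *$\rho$ for machines with any given oracle $O$ such that $K\le_T O$;*

(c) *$\omega\cdot\rho$ for consistent and responsive machines, with or without an oracle.*

*Each bound is attained by a consistent RIIM. None can be lowered by dropping the requirement of refutation or by admitting guesses outside the class.*

**Proof.** The first assertion is Theorem 5. Since $\mathcal{UC}[\mathcal B]\subseteq\mathcal G[\mathcal B]$, part (a) follows from Theorems 8 and 15, part (b) from Theorem 10, and part (c) from Theorem 9. The machines constructed in those theorems are consistent. The lower bounds use neither refutation nor any restriction on the guesses. $\square$

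The budget $\mathcal B_n$ gives the sharp form of the theorem of Mukouchi and Arikawa.

**Corollary 18.** *For every $n\ge1$, the classes $\mathcal{LB}^{\le n}$ and $\mathcal{WR}^{\le n}$ are theoretical-term-freely and refutably inferable from complete data with mind change bound*
$$\omega\cdot(n-1)+1.$$
*If $\#\Sigma\ge2$, no smaller bound is possible. The least bound is $n$ with the oracle $K$, and $\omega\cdot n$ for consistent and responsive machines. The same statements hold for the corresponding classes of languages.*

Budgets of greater rank give new concepts, and not merely new descriptions.

**Corollary 19.** *Let $\mathcal B$ and $\mathcal B'$ be effective budgets of ranks $\rho>\rho'$. Some concept defined in $\mathcal{UC}[\mathcal B]$ is not defined in $\mathcal{WR}[\mathcal B']$.*

**Proof.** Otherwise the machine of Theorem 10 for $\mathcal{WR}[\mathcal B']$ would infer all concepts of $\mathcal{UC}[\mathcal B]$ with bound $\rho'$. This contradicts the lower bound in the same theorem. $\square$

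**Example 2.** Fix $n$, and allow a system to have up to $n+2^l$ axioms, where $l$ is the length of its shortest head. By Example 1(ii), this is an effective budget of rank $\omega$. The resulting class of length-bounded EFSs contains $\mathcal{LB}^{\le n}$. By Corollary 19, there is no $m$ such that $\mathcal{WR}^{\le m}$ defines all its concepts. It is nevertheless refutably inferable, and for $\#\Sigma\ge2$ its least mind change bound is $\omega^2$.

## 7. Concluding remarks

We have determined the mind change complexity of refutable inference for length-bounded EFSs with at most $n$ axioms, and for their extensions by stratified negation and effective budgets. The first axiom costs one mind change, and every further axiom costs $\omega$. An oracle for the halting problem reduces the cost of every axiom to one, while an oracle that does not compute it reduces nothing.

The assumption $\#\Sigma\ge2$ is needed only for the lower bound in Theorem 17(a). It cannot be omitted for $\mathcal{UC}$. Over a one-symbol alphabet, the concepts of these systems are effectively semilinear, so their equality is decidable and the machine of Theorem 10 needs no oracle. For $\mathcal{LB}^{\le n}$ over a one-symbol alphabet, our results place the least bound between $n$ and $\omega\cdot(n-1)+1$. We leave its exact value for $n\ge2$ open.

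## References

[1] D.E. Alspach and S. Argyros, Complexity of weakly null sequences, *Dissertationes Math.* **321** (1992).

[2] A. Ambainis, S. Jain and A. Sharma, Ordinal mind change complexity of language identification, *Theoret. Comput. Sci.* **220** (1999) 323–343.

[3] D. Angluin, Finding patterns common to a set of strings, *J. Comput. System Sci.* **21** (1980) 46–62.

[4] K.R. Apt, H.A. Blair and A. Walker, Towards a theory of declarative knowledge, in: J. Minker, ed., *Foundations of Deductive Databases and Logic Programming* (Morgan Kaufmann, 1988) 89–148.

[5] S. Arikawa, T. Shinohara and A. Yamamoto, Learning elementary formal systems, *Theoret. Comput. Sci.* **95** (1992) 97–113.

[6] J. Bremer and D.D. Freydenberger, Inclusion problems for patterns with a bounded number of variables, *Inform. and Comput.* **220–221** (2012) 15–43.

[7] R. Freivalds and C.H. Smith, On the role of procrastination in machine learning, *Inform. and Comput.* **107** (1993) 237–271.

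[8] D.D. Freydenberger and D. Reidenbach, Bad news on decision problems for patterns, *Inform. and Comput.* **208** (2010) 83–96.

[9] S. Ginsburg and E.H. Spanier, Semigroups, Presburger formulas, and languages, *Pacific J. Math.* **16** (1966) 285–296.

[10] E.M. Gold, Language identification in the limit, *Inform. and Control* **10** (1967) 447–474.

[11] S. Jain and A. Sharma, On a generalized notion of mistake bounds, *Inform. and Comput.* **166** (2001) 156–166.

[12] S. Jain and A. Sharma, Mind change complexity of learning logic programs, *Theoret. Comput. Sci.* **284** (2002) 143–160.

[13] T. Jiang, A. Salomaa, K. Salomaa and S. Yu, Decision problems for patterns, *J. Comput. System Sci.* **50** (1995) 53–63.

[14] S. Lange, G. Grieser and K.P. Jantke, Advanced elementary formal systems, *Theoret. Comput. Sci.* **298** (2003) 51–70.

[15] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Machine Learning* **2** (1988) 285–318.

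[16] W. Luo and O. Schulte, Mind change efficient learning, *Inform. and Comput.* **204** (2006) 989–1011.

[17] M.L. Minsky, *Computation: Finite and Infinite Machines* (Prentice-Hall, 1967).

[18] T. Moriyama and M. Sato, Properties of language classes with finite elasticity, *IEICE Trans. Inform. Systems* **E78-D** (1995) 532–538.

[19] Y. Mukouchi and S. Arikawa, Towards a mathematical theory of machine discovery from facts, *Theoret. Comput. Sci.* **137** (1995) 53–84.

[20] Y. Mukouchi and M. Sato, Refutable language learning with a neighbor system, in: *Proc. ALT 2001*, Lecture Notes in Computer Science, Vol. 2225 (Springer, 2001).

[21] A. Saarela, Hardness results for constant-free pattern languages and word equations, in: *Proc. ICALP 2020*, LIPIcs, Vol. 168 (2020).

[22] M. Sato, Inductive inference of formal languages, *Bull. Inform. Cybernet.* **27** (1995) 85–106.

[23] T. Shinohara, Rich classes inferable from positive data: length-bounded elementary formal systems, *Inform. and Comput.* **108** (1994) 175–186.
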